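\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hull}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Rate and Consistency Threshold for Identifying One Linear Mode under Delayed Feedback Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a switched linear system of dimension $d\geq2$ has one unknown mode, the process noise has a positive Lipschitz density on a convex body, and the switching comes from an unknown feedback rule that sees the state with a fixed delay. Fresh noise then excites every visit to the unknown mode, and each wrong matrix is eventually refuted. One may expect the size of the state not to matter. We show that it does, and determine how. After $n$ visits from states of norm at most $R$, with $R$ above a constant, the minimax error has order $\min\{1,\sqrt{(R^{2(d-1)/n}-1)/n}\}$. A particular point of the membership set attains this rate for any known remaining modes, and the lower bound holds when those modes include $3d-2$ explicit matrices. In the latter setting, an estimator that is consistent under state growth $O((n!)^\gamma)$ exists if and only if $\gamma\leq1/(2d-2)$. We also construct a single known rule under which distinct matrices have mutually singular trajectory laws, yet every estimator is inconsistent at almost every matrix.
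\end{abstract}

\section{Introduction}
\label{sec1}

\IEEEPARstart{B}{ounds} on process noise turn each measurement of a linear system into a constraint on its dynamics. The matrices that satisfy all the constraints form the membership set, which is widely used in robust and learning-based control. Hespanhol and Aswani \cite{ha} proposed it for switched systems, where the measurements of a mode are nonsequential and the state can grow between them. Their Theorem~1 asserts strong consistency under arbitrary switching, with no condition on this growth, and they apply it to a feedback policy.

Here, we ask how far a guarantee of this kind can hold under feedback, for any estimator. Our setting favors the estimator: only one mode is unknown, the noise law is known, and the feedback is delayed, so that it cannot react to the noise that excites a measurement.

The difficulty is that a very large regressor magnifies a very small uncertainty in one direction. A switching rule can use the magnified uncertainty to mask the excitation in another direction. Each measurement uses up part of the mask, so the state must keep growing. We compute the growth that this requires.

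\subsection{Identification with Bounded Noise}

Convergence of the membership set in regression was studied in \cite{bai,akcay}. For linear systems with bounded states and a small-ball excitation condition, Li et al.\ \cite{li} bound its diameter by $\widetilde O(1/n)$ for box-shaped noise, and Xu and Li \cite{xu} give rates for convex noise sets. Yi et al.\ \cite{yi} obtain $\widetilde O(1/n)$ for bilinear systems with polynomial state growth. The lower bound closest to ours is the minimax bound $\Omega(1/n)$ of Zeng et al.\ \cite{zeng} for stable linear systems, which does not grow with the size of the state.

Error bounds for least squares contain the logarithm of the size of the regressors \cite{laiwei,simchowitz}, also for switched systems \cite{shi}. Least squares is inconsistent for common explosive roots, where instrumental variables can help \cite{pm}. Lower bounds for adaptive regressors, in self-normalized error and in regret, appear in \cite{khamaru,chen}; they do not require each regressor to contain fresh noise. In measure theory, it is known that mutual singularity of a family of laws does not imply that the parameter can be recovered \cite{blackwell,mpw}.

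\subsection{Contributions}

Let $n$ count the visits to the unknown mode, and let $R$ bound the state at those visits. We assume $d\geq2$, a fixed delay of at least one step, and a noise density that is positive and Lipschitz on a convex body. The upper bounds allow any known remaining modes. The lower bounds require the $3d-2$ modes in (\ref{eqn:modes}) and $R\geq R_0$ for a constant $R_0$.

Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that the minimax error, over matrices of norm at most one and rules unknown to the estimator, is within constant factors of
\begin{equation}
\label{eqn:rate}
\Phi(n,R)=\min\Bigg\{1,\sqrt{\frac{R^{2(d-1)/n}-1}{n}}\Bigg\}.
\end{equation}
The worst-case diameter of the membership set has order $\min\{1,(\log R)/n\}$. Thus the choice of a feasible point matters, as the following orders show for fixed $k>0$ and $0<\gamma\leq1/(2d-2)$:
\begin{center}
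\begin{tabular}{ccc}
\hline
$R$ & membership set & best estimator\\
\hline
constant & $1/n$ & $1/n$\\
$n^k$ & $(\log n)/n$ & $\sqrt{\log n}/n$\\
$e^{kn}$ & $1$ & $1/\sqrt n$\\
$(n!)^\gamma$ & $1$ & $n^{\gamma(d-1)-1/2}$\\
\hline
\end{tabular}
\end{center}
Consistency for all such matrices and rules with growth $O((n!)^\gamma)$ is possible exactly when $\gamma\leq1/(2d-2)$ (Corollaries \ref{cor:upper} and \ref{cor:lower}).

For $\gamma>1/(d-1)$, even knowing the rule does not help (Theorem \ref{thm:fixed}). In particular, the conclusion of \cite[Theorem 1]{ha} fails under delayed feedback, and no other estimator restores it. Our lower bounds use feedback and make no claim about switching sequences fixed in advance.

\subsection{Outline}

Notation and the model are given in Sects.\ \ref{sec2} and \ref{sec3}. Sect.\ \ref{sec4} constructs and analyzes the estimator. Sect.\ \ref{sec5} constructs the switching rules behind the lower bounds.

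\section{Notation}
\label{sec2}

We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ for the Frobenius norm, and $\B$ for the closed unit ball of $\mathbb{R}^d$. The coordinates of a vector $x$ in the standard basis $e_1,\ldots,e_d$ are $x^1,\ldots,x^d$. Euclidean projection onto a closed convex set $\mathbf{S}$ is $\Pi_{\mathbf S}$. We put $D=d-1$ and $a\wedge b=\min\{a,b\}$.

The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, all constants depend only on the dimension, the noise law and the delay.

\section{Problem Setup}
\label{sec3}

The state $x_t\in\mathbb{R}^d$, $d\geq2$, obeys
\begin{equation}
x_{t+1}=A_{\alpha_t}x_t+w_t,\qquad x_0=0,
\end{equation}
where $\alpha_t\in\{0,\ldots,q\}$. The matrices $A_1,\ldots,A_q$ are known, and $A=A_0$ is to be estimated. The $w_t$ are i.i.d.\ with mean zero and a known density $f$. This density is positive and Lipschitz on a compact convex set $\W$ with nonempty interior, and zero outside it. The uniform law on a centered box or ball is an example. Fix $\uw>0$ and $\ow\geq1$ with $\uw\B\subseteq\W\subseteq\ow\B$.

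Fix a delay $\tau\geq1$. A \emph{rule} $\pi$ chooses $\alpha_t$ as a measurable function of $(x_u)_{u\leq t-\tau}$ and a random seed $U$ independent of the noise. A \emph{visit} begins at time $t\geq1$ if $\alpha_t=0$ and $\alpha_{t-1}\neq0$. Let $t_1<t_2<\cdots$ be these times, and set
\begin{gather*}
X_i=x_{t_i},\quad Y_i=x_{t_i+1},\quad Z_i=A_{\alpha_{t_i-1}}x_{t_i-1},\\
\xi_i=w_{t_i-1},\quad v_i=w_{t_i}.
\end{gather*}
Then $X_i,Y_i,Z_i,\xi_i$ are observed, and
\begin{equation}
X_i=Z_i+\xi_i,\qquad Y_i=AX_i+v_i.
\end{equation}
Because of the delay, $t_i-1$ is a stopping time for $\mathcal F_t=\sigma(U,w_0,\ldots,w_{t-1})$. Let $\G_i=\mathcal F_{t_i-1}$. Given $\G_i$, the vectors $\xi_i,v_i$ are independent with density $f$. The vector $Z_i$ and the earlier pairs $(X_k,Y_k)$ are $\G_i$-measurable, since $t_i\geq t_{i-1}+2$.

A pair $(A,\pi)$ is \emph{$(n,R)$-admissible} if $\|A\|\leq1$ and, almost surely (a.s.), $t_n<\infty$ and $|X_1|,\ldots,|X_n|\leq R$. An estimator $\widehat A_n$ is a measurable function of the states up to time $t_n+1$ and the modes up to time $t_n$. The \emph{minimax error} $\mathcal E(n,R)$ is the infimum of all $\epsilon$ for which some estimator satisfies
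\begin{equation}
\PP(\|\widehat A_n-A\|>\epsilon)\leq1/4
\end{equation}
for every $(n,R)$-admissible pair.

We record the properties of the noise that will be used.

\begin{lemma}
\label{lem:noise}
Let $v,\xi$ be independent with density $f$.
\begin{enumerate}
\item[(a)] For $0\leq t\leq1$, both $\PP(v\notin(1-t)\W)$ and $\PP(\dist(v,\partial\W)\leq t)$ are at most $Ct$.
\item[(b)] For each compact interval $J$,
\[\textstyle\int\inf_{z\in J}f(y-ze_1)\,dy\geq1-C|J|.\]
\item[(c)] For each matrix $\Delta$ and vector $z$,
\[\PP(v+\Delta(z+\xi)\notin\W)\geq c\,\big(1\wedge(|\Delta z|+\|\Delta\|)\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\W$, the density is bounded above and away from zero. Part (a) follows from $\vol((1-t)\W)=(1-t)^d\vol(\W)$ and $(1-t)\W+t\uw\B\subseteq\W$.

For (b), translate so that $J=[0,\ell]$. On $\W\cap(\W+\ell e_1)$ the infimum is at least $f(y)-C\ell$, and the rest of $\W$ has volume at most $C\ell$.

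For (c), a line parallel to a vector $x$ and within $\uw/2$ of the origin meets $\W$ in a chord of length at least $\uw$. Translation by $x$ moves a length at least $|x|\wedge\uw$ of this chord out of $\W$. Hence $\PP(v+x\notin\W)\geq c(1\wedge|x|)$. Now let $x=\Delta(z+\xi)$ and $p=|\Delta z|+\|\Delta\|>0$. Then $|x|\leq Cp$ and $\E|x|^2=|\Delta z|^2+\E|\Delta\xi|^2\geq cp^2$. As $(1\wedge t)/t^2$ is decreasing, $\E[1\wedge|x|]\geq c(1\wedge p)$.
\end{proof}

\section{Proposed Estimator and Upper Bound}
\label{sec4}

The estimator takes stochastic approximation steps inside the membership set, with $\xi_i$ as an instrumental variable. The membership set bounds the prediction error before each measurement, and this bound sets the weight of the step. We assume $\|A\|\leq1$ in this section.

\subsection{Widths of the Membership Set}

Define the compact convex sets
\begin{equation}
\F_n=\{A':\|A'\|\leq2,\ Y_i-A'X_i\in\W\text{ for }i\leq n\}.
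\end{equation}
Almost surely, $A$ is an interior point of each. The feasible set of \cite{ha} uses every measurement of the mode and has no norm constraint. By convexity it lies in $\F_n$ when $\diam\F_n<1$. It contains $\F_n$ when the mode is used only at the times $t_i$, as in all our examples.

The \emph{width} at visit $i$ is the positive $\G_i$-measurable number
\begin{equation}
K_i=\max_{A',A''\in\F_{i-1}}\big(|(A'-A'')Z_i|+\|A'-A''\|\big).
\end{equation}
We bound the widths in two ways. The first is a volume argument of cutting-plane type, and is useful when $\log R$ is small compared with $n$.

\begin{lemma}
\label{lem:small}
Let $(A,\pi)$ be $(n,R)$-admissible with $R\geq2$. If $k\geq1$ is a power of two and $2k\leq n$, then
\begin{equation}
\label{eqn:small}
\textstyle\sum_{i=k+1}^{2k}\E[1\wedge K_i]\leq C\log R.
\end{equation}
Moreover, $\E\diam\F_n\leq C(1\wedge(\log R)/n)$.
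\end{lemma}

\begin{proof}
Condition on $\G_i$ and consider the norm $p(\Delta)=|\Delta Z_i|+\|\Delta\|$. Some $A''\in\F_{i-1}$ has $p(A-A'')\geq K_i/2$. The set $\frac34A''+\frac14\F_{i-1}$ fills a fraction $4^{-d^2}$ of $\F_{i-1}$, and each $A'$ in it has $p(A-A')\geq K_i/4$. Lemma \ref{lem:noise}(c) and the inequality $\log(1/t)\geq1-t$ give
\begin{equation}
\label{eqn:cut}
\E\Big[\log\frac{\vol\F_{i-1}}{\vol\F_i}\,\Big|\,\G_i\Big]\geq c(1\wedge K_i).
\end{equation}
Let $\varrho=1\wedge\min_{i\leq2k}\dist(v_i,\partial\W)$. The set $\F_{2k}$ contains the ball of radius $\varrho/R$ about $A$, and $\F_k$ lies in the ball of radius $\diam\F_k$ about $A$. By Lemma \ref{lem:noise}(a), $\PP(\varrho\leq t)\leq Ckt$, so $\E\log(1/\varrho)\leq\log(Ck)$.

Put $y_k=k\,\E\diam\F_k$. For $i\leq2k$ we have $1\wedge K_i\geq\frac14\diam\F_{2k}$. Summing (\ref{eqn:cut}) and using Jensen's inequality,
\[
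\textstyle\frac18y_{2k}\leq\sum_{i=k+1}^{2k}\E[1\wedge K_i]\leq C\log(CRy_k).
\]
It follows that $y_{2k}\leq y_k/2+C\log R$. Since $y_1\leq4$, induction gives $y_k\leq C\log R$ for all powers of two up to $n$. This proves (\ref{eqn:small}). The last claim follows because the diameters decrease and are at most $4$.
\end{proof}

The second bound is a convex-hull version of the determinant argument for least squares \cite{laiwei}.

\begin{lemma}
\label{lem:large}
With $R_n=\max\{1,|X_1|,\ldots,|X_n|\}$,
\begin{equation}
\textstyle\diam\F_n\cdot\prod_{i=1}^n(1+K_i)\leq C^nR_n^{D}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Hull_i$ be the convex hull of $\B$ and $\pm X_1,\ldots,\pm X_i$. If $A',A''\in\F_i$, then $|(A'-A'')x|\leq\max\{4,2\ow\}$ for $x\in\Hull_i$. Let $u_i$ be the size of $X_i$ in the norm with unit ball $\Hull_{i-1}$. Since $|Z_i-X_i|\leq\ow$, we get $1+K_i\leq C(1+u_i)$.

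Choose a linear functional $\ell$ with $|\ell|\leq1$ on $\Hull_{i-1}$ and $\ell(X_i)=u_i$. The map $x\mapsto(x+\ell(x)X_i)/2$ sends $\Hull_{i-1}$ into $\Hull_i$ and has determinant $2^{-d}(1+u_i)$. Therefore $\prod_{i\leq n}(1+K_i)\leq C^n\vol\Hull_n$.

Let $\varrho$ be the largest number with $\varrho\B\subseteq\Hull_n$. Then $\diam\F_n\leq C/\varrho$. The symmetric set $\Hull_n$ lies in $R_n\B$ and in a slab of width $2\varrho$, so $\vol\Hull_n\leq C\varrho R_n^D$.
\end{proof}

\subsection{Selecting a Feasible Point}

For $0<\beta\leq1$ define the score
\begin{equation}
\psi_\beta(y)=\beta^{-1}\big(y-\Pi_{(1-\beta)\W}(y)\big),
\end{equation}
and let $\Psi_\beta(x)=\E\psi_\beta(v+x)$, where $v$ has density $f$. Note that $\psi_1$ and $\Psi_1$ are the identity. For small $\beta$, the score reacts only to residuals near $\partial\W$. This lowers its variance while its mean keeps a slope bounded away from zero.

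\begin{lemma}
\label{lem:score}
If $\beta\leq1/2$ and $|x|,|x'|\leq\beta\uw/2$, then
\begin{gather}
\langle\Psi_\beta(x)-\Psi_\beta(x'),x-x'\rangle\geq c|x-x'|^2,\label{eqn:mono}\\
\E|\psi_\beta(v+x)|^2\leq C\beta.\label{eqn:var}
\end{gather}
\end{lemma}

\begin{proof}
Write $\mathbf S=(1-\beta)\W$ and fix a unit vector $u$. The map $\psi_\beta$ is Lipschitz and monotone, so the directional derivative $\chi=\partial_u\langle\psi_\beta,u\rangle$ exists and is nonnegative almost everywhere. Since $f\geq c$ on $\W$, (\ref{eqn:mono}) follows by integration along the segment from $x'$ to $x$ once we show that $\int_{\W+x}\chi\geq c$ for all $|x|\leq\beta\uw/2$.

We have $\frac12\uw\B\subseteq\mathbf S$ and $\mathbf S+\frac12\beta\uw\B\subseteq\W+x$. Take $y_0\perp u$ with $|y_0|\leq\uw/4$, so $\psi_\beta(y_0)=0$. The ray from $y_0$ in direction $u$ leaves $\W+x$ at a point $y=y_0+tu$ with $0<t\leq2\ow$ and $|\psi_\beta(y)|\geq\uw/2$. Let $\nu=\psi_\beta(y)/|\psi_\beta(y)|$. Then $\langle\nu,y-z\rangle\geq0$ for all $z\in\mathbf S$, and the choice $z=y_0+\uw\nu/4$ gives $t\langle\nu,u\rangle\geq\uw/4$. So the integral of $\chi$ from $y_0$ to $y$ is $\langle\psi_\beta(y),u\rangle\geq\uw^2/(16\ow)$. Integrating over $y_0$ proves (\ref{eqn:mono}).

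For $v\in\W$ we have $|\psi_\beta(v+x)|\leq\ow+\uw/2$, and $\psi_\beta(v+x)=0$ if $v\in(1-2\beta)\W$. Lemma \ref{lem:noise}(a) gives (\ref{eqn:var}).
\end{proof}

Let $\beta_i=2\ow K_i/\uw$ if this is at most $1/2$, and $\beta_i=1$ otherwise. Let $\mu>0$ be the smallest eigenvalue of $\E[w_tw_t^\top]$ times $1\wedge c$, with $c$ from (\ref{eqn:mono}). Given a cap $\sigma\in(0,\infty]$, start from $\widehat A_0=0$ and $S_0=0$, and set
\begin{equation}
\label{eqn:est}
\begin{aligned}
\lambda_i&=(K_i+K_i^2)^{-1}\wedge(\sigma-S_{i-1}),\quad S_i=S_{i-1}+\lambda_i,\\
\widehat A_i&=\Pi_{\F_i}\Big(\widehat A_{i-1}+\frac{\lambda_i}{\mu S_i}\,\psi_{\beta_i}(Y_i-\widehat A_{i-1}X_i)\,\xi_i^\top\Big).
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:rec}
The errors $\Delta_i=A-\widehat A_i$ satisfy
\begin{equation}
\label{eqn:rec}
\E[\|\Delta_i\|^2\,|\,\G_i]\leq\Big(1-\frac{2\lambda_i}{S_i}\Big)\|\Delta_{i-1}\|^2+\frac{C\lambda_i}{S_i^2}.
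\end{equation}
\end{proposition}

\begin{proof}
Condition on $\G_i$, and write $\Delta=\Delta_{i-1}$ and $\psi=\psi_{\beta_i}(v_i+\Delta X_i)$. Both $A$ and $\widehat A_{i-1}$ lie in $\F_{i-1}$, so $|\Delta Z_i|$ and $|\Delta X_i|$ are at most $\ow K_i$. Thus Lemma \ref{lem:score} applies when $\beta_i\leq1/2$. For either choice of $\beta_i$, since $\E\xi_i=0$,
\begin{align*}
\E\langle\psi,\Delta\xi_i\rangle&=\E\langle\Psi_{\beta_i}(\Delta Z_i+\Delta\xi_i)-\Psi_{\beta_i}(\Delta Z_i),\Delta\xi_i\rangle\\
&\geq\mu\|\Delta\|^2.
\end{align*}
Also $\E|\psi|^2\leq C(K_i+K_i^2)$. This is (\ref{eqn:var}) when $\beta_i\leq1/2$, and otherwise it holds because $K_i\geq c$. Hence $\lambda_i^2\E|\psi|^2\leq C\lambda_i$. Projection onto $\F_i$ does not increase the distance to $A$, so expanding the square proves (\ref{eqn:rec}).
\end{proof}

\subsection{Rate and Strong Consistency}

The proposition makes the squared error of order $1/S_n$. It remains to bound $S_n$ from below using the widths.

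\begin{theorem}
\label{thm:upper}
For any known modes, any $n\geq1$ and any $R\geq2$, we have $\mathcal E(n,R)\leq C\Phi(n,R)$.
\end{theorem}

\begin{proof}
Use (\ref{eqn:est}) with $\sigma=c_0n/(R^{2D/n}-1)$ for a small constant $c_0$. Note that $\sigma\leq c_0n^2/\log R$. Multiply (\ref{eqn:rec}) by $S_i^2$, use $S_i^2-2\lambda_iS_i\leq S_{i-1}^2$, and sum. This gives $\E[S_n^2\|\Delta_n\|^2]\leq C\sigma$, and so
\begin{equation}
\label{eqn:markov}
\PP(S_n=\sigma,\ \|\Delta_n\|^2>8C/\sigma)\leq1/8.
\end{equation}
We have $S_n=\sigma$ whenever $\Sigma:=\sum_{i\leq n}(K_i+K_i^2)^{-1}\geq\sigma$.

Suppose $\log R\leq c_1n$, where $c_1<\log2$ is a small constant. Choose a power of two $k\in(n/4,n/2]$. By Lemma \ref{lem:small} and Markov's inequality, with probability at least $7/8$, at least $k/2$ indices satisfy $1\wedge K_i\leq C(\log R)/n<1$. On this event $\Sigma\geq cn^2/\log R\geq\sigma$.

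Suppose instead that $\log R>c_1n$. If $\diam\F_n\leq1/n$, then $\|\Delta_n\|^2\leq n^{-2}\leq C/\sigma$. Otherwise, Lemma \ref{lem:large} and the inequality of arithmetic and geometric means give
\[
\textstyle\Sigma\geq\sum_{i\leq n}(1+K_i)^{-2}\geq cnR^{-2D/n}\geq\sigma,
\]
where we used $R^{2D/n}-1\geq(1-e^{-2c_1})R^{2D/n}$.

In both cases $\|\Delta_n\|^2\leq C/\sigma$ with probability at least $3/4$, by (\ref{eqn:markov}). Finally, $\|\Delta_n\|\leq3$ always.
\end{proof}

Without the cap, the estimator needs no knowledge of the horizon or of the state bound.

\begin{corollary}
\label{cor:upper}
Suppose $\|A\|\leq1$ and, a.s., there are infinitely many visits and $|X_n|=O((n!)^{1/(2D)})$. Then the estimator (\ref{eqn:est}) with $\sigma=\infty$ converges to $A$ a.s.
\end{corollary}

\begin{proof}
We use the Robbins--Siegmund theorem \cite{rs}. It states that if $V_i,a_i,b_i\geq0$ are $\G_i$-measurable and $\E[V_{i+1}|\G_i]\leq V_i+a_i-b_i$, then $V_i$ converges and $\sum b_i<\infty$ a.s.\ on the event $\sum a_i<\infty$. Since $\sum\lambda_i/S_i^2\leq2/\lambda_1$, it shows that $\|\Delta_i\|$ converges and $\sum(\lambda_i/S_i)\|\Delta_{i-1}\|^2<\infty$. If $S_i\to\infty$, then $\sum\lambda_i/S_i=\infty$, so the limit is zero.

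If $S_i$ is bounded, then for each $\epsilon>0$ there is a $k$ with $\sum_{i>k}(1+K_i)^{-2}\leq\epsilon$. By the inequality of the means,
\[
\textstyle\prod_{i\leq n}(1+K_i)\geq((n-k)/\epsilon)^{(n-k)/2}.
\]
Since $R_n^{D/n}\leq(1+o(1))\sqrt n$, Lemma \ref{lem:large} gives $\limsup(\diam\F_n)^{1/n}\leq C\sqrt\epsilon$. Thus $\diam\F_n\to0$, and again $\Delta_n\to0$.
\end{proof}

\section{Switching Rules and Lower Bounds}
\label{sec5}

We give two constructions. The first is a single rule that defeats every estimator. The second uses less growth and matches the bounds of Sect.\ \ref{sec4}. Throughout this section, the known modes include the $3d-2$ matrices
\begin{equation}
\label{eqn:modes}
0,\quad 2e_je_j^\top,\quad M_j^{\pm}=e_je_j^\top+\tfrac12e_d(e_d\pm e_j)^\top,
\end{equation}
for $j=1,\ldots,D$. Coordinate indices $j,l$ below range over $1,\ldots,D$.

\subsection{Steering with Delay}

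These modes can bring the state to within a constant distance of a prescribed line, far from the origin.

\begin{lemma}
\label{lem:steer}
There are constants $\Lambda\geq1$ and $r_0$ with the following property. For each $j$, $r\geq r_0$ and $b\in[-1,1]$, there is a maneuver with delay $\tau$ that uses the modes (\ref{eqn:modes}) and then selects the unknown mode once, at a state $X$ with
\begin{equation}
\label{eqn:steer}
\textstyle|X^j|\geq r,\qquad|X^d-bX^j|+\sum_{l\neq j}|X^l|\leq\Lambda.
\end{equation}
The states after the starting state, up to and including $X$, have norm at most $\Lambda r$ and do not depend on the starting state. The maneuver has mean duration at most $C\log r$, and its first $\tau$ steps do not depend on $(j,r,b)$.
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2r\rceil$, and take $r_0\geq4$ so large that $L\ow\leq r$ for $r\geq r_0$. Apply the zero matrix $\tau$ times, which puts the state in $\W$. Next apply $2e_je_j^\top$. Let $T_0$ be the first time in this phase at which $|x^j|\geq2r$, and end the phase at time $T_0+\tau$, when the rule learns of it.

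From any state, with probability at least $c$, a bounded number of consecutive noise values push $|x^j|$ above $2\ow$. After that, $|x^j|-\ow$ at least doubles at each step. So this phase has mean duration at most $C\log r$, and
\[
2r\leq|x^j_{T_0+\tau}|\leq2^\tau(4r+2\ow).
\]

Choose signs $\varsigma_k$ with $|b-\sum_{k\leq L}2^{-k}\varsigma_k|\leq2^{-L}$. Put $T=T_0+\tau+L$, apply $M_j^{\varsigma_k}$ at time $T-k$ for $k=L,\ldots,1$, and select the unknown mode at time $T$. Then $X=x_T$ satisfies $|x^j_{T-k}-X^j|\leq k\ow$, so $r\leq|X^j|\leq Cr$. Moreover,
\[
X^d=2^{-L}x^d_{T-L}+\sum_{k=1}^L2^{-k}\big(\varsigma_kx^j_{T-k}+2w^d_{T-k}\big),
\]
where $|x^d_{T-L}|\leq\ow$. Hence $|X^d-bX^j|\leq5\ow+2^{-L}|X^j|\leq C$. Throughout the maneuver, coordinates $j$ and $d$ are at most $Cr$ in absolute value, and the others are at most $\ow$.
\end{proof}

We enlarge $r_0$ so that $r_0\geq\max\{2\Lambda,2\sqrt D\}$. Both rules below proceed in rounds. Round $i$ is one maneuver with $j\equiv i\pmod D$, and it produces $(X_i,Y_i)$. By the last claim of the lemma, its parameters may depend on all earlier rounds, including $Y_{i-1}$.

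\subsection{Identifiability Without Consistency}

\begin{theorem}
\label{thm:fixed}
Let the known modes include (\ref{eqn:modes}), and let $\gamma>1/D$. There is a deterministic rule with delay $\tau$ and $|X_n|=O((n!)^\gamma)$ whose trajectory laws $\PP_A$, $A\in\mathbb{R}^{d\times d}$, have these properties.
\begin{enumerate}
\item[(a)] If $A\neq A'$, then $\PP_A$ and $\PP_{A'}$ are mutually singular.
\item[(b)] For each $A$, a.s., all matrices $A'$ in some nondegenerate segment through $A$ satisfy $Y_i-A'X_i\in\W$ for every $i$.
\item[(c)] For every sequence of estimators, the set of $A$ such that $\widehat A_n\to A$ in $\PP_A$-probability has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\gamma$. Let $r_i=r(i!)^\gamma$, with $r\geq r_0$ so large that $\sum_{i\geq1}\Lambda/r_i\leq1$. Start with $b_1=\cdots=b_D=0$. In round $i$, run the maneuver $(j,r_i,b_j)$, compute
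\begin{equation}
\label{eqn:zeta}
\textstyle\zeta_i=X_i^d-\sum_lb_lX_i^l,
\end{equation}
and add $\zeta_i/X_i^j$ to $b_j$. By (\ref{eqn:steer}) and induction, $|\zeta_i|\leq\Lambda$ and $|b_l|\leq1$. The vector $b^{(i)}$ obtained after round $i$ converges to a limit $b^\infty$, and it satisfies $X_i^d=\sum_lb_l^{(i)}X_i^l$.

Put $\nu=(-b^\infty,1)\in\mathbb{R}^d$. Since $b_j$ next changes in round $i+D$,
\begin{equation}
\label{eqn:nu}
\begin{aligned}
|\nu^\top X_i|&=\textstyle\big|\sum_l(b^{(i)}_l-b_l^\infty)X_i^l\big|\\
&\leq Cr_i/r_{i+D}+C/r_{i+1}\leq Ci^{-\gamma D},
\end{aligned}
\end{equation}
which is summable.

The event that $Y_i-AX_i\in\W$ for all $i$ has probability one under $\PP_A$. By Lemma \ref{lem:noise}(c), it has probability zero under $\PP_{A'}$. This proves (a), by the argument used for a single matrix in \cite[Proposition 1]{ha}.

By (\ref{eqn:nu}), Lemma \ref{lem:noise}(a) and the Borel--Cantelli lemma, $|\nu^\top X_i|\leq\dist(v_i,\partial\W)$ for all large $i$. All these distances are positive a.s. So $A+te_1\nu^\top$ satisfies every constraint when $|t|$ is small, which proves (b).

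For (c), generate the noise from two independent i.i.d.\ sequences, one for the times $t_i$ and one for the other times. This does not change its law, because $\alpha_t$ is chosen before $w_t$ is drawn. Let $\omega$ consist of all modes and all states other than the $Y_i$. It is a function of the second sequence alone, does not depend on $A$, and determines $\nu$. Given $\omega$, the $Y_i$ are independent with densities $f(\cdot-AX_i)$.

Fix $\omega$ and a line $A(t)=A+te_1\nu^\top$. Let $Q_t$ be the conditional law of $(Y_i)_{i\geq1}$ under $A(t)$, and let $E_t$ be the event $\widehat A_n\to A(t)$. For a short compact interval $J$, let $Q_*$ be the product of the measures with densities $\inf_{t\in J}f(\cdot-A(t)X_i)$. Then $Q_*\leq Q_t$ for $t\in J$. By Lemma \ref{lem:noise}(b) and (\ref{eqn:nu}), $Q_*$ has mass at least $1-C|J|$. The events $E_t$ are disjoint, so for all but countably many $t\in J$ we have $Q_*(E_t)=0$, and hence $Q_t(E_t)\leq C|J|$. Using all short intervals with rational endpoints, we get $Q_t(E_t)=0$ for all but countably many $t$.

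Apply Fubini's theorem, first over the parallel lines and then over $\omega$. It gives $\PP_A(\widehat A_n\to A)=0$ for almost every $A$, and the same holds for any fixed subsequence. Suppose convergence in probability held on a bounded set of positive measure. With $A$ uniform on that set, some subsequence would converge to $A$ a.s., a contradiction.
\end{proof}

This example isolates the step that fails in the Wald-type argument \cite{wald} of \cite{ha}. That argument uses independence of $(\xi_i,v_i)$ from the past, which holds here, and it correctly refutes each fixed wrong matrix. Proposition 1 of \cite{ha} then claims that one measurement refutes a whole neighborhood with probability bounded below. The residual, however, varies across a neighborhood by an amount proportional to $|X_i|$, so no such bound is uniform in the state.

\subsection{Masking One Entry}

We now reduce the growth. One entry $s$ of $A$ is the target, and $D$ other entries are random series whose digits have a smooth density. In each round, the effect of $s$ is equivalent to a small shift of one unused digit. The rule counts the digits that a measurement uses up, and enlarges the state only enough to reach new ones. The count comes from splitting a density by successive infima, in the manner of Kalikow \cite{kalikow}.

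\begin{proposition}
\label{prop:mask}
Let $h\in(0,1]$ and let $0\leq\kappa_1\leq\kappa_2\leq\cdots$ be integers, where either $h=1$ or all $\kappa_i=0$. Let $0<\delta\leq\frac12\wedge h2^{\kappa_1}/(2\Lambda)$. For each $s\in\{0,\delta\}$ there is a random pair $(A,\pi)$, with $\|A\|\leq1$ and $(A)_{1d}=s$, whose averaged trajectory law $\Q_s$ has these properties.
\begin{enumerate}
\item[(a)] Visit $i$ comes from a maneuver of radius $r_i$, where
\begin{equation}
\label{eqn:growth}
\log_2\frac{r_i}{r_0}\leq\kappa_i+\frac1D\sum_{k<i}\kappa_k+\sum_{k<i}N_k.
\end{equation}
The random integers $N_i\geq0$ satisfy $\PP(N_i>k)\leq Ch2^{-k}$ for $k\geq0$, conditionally on $(A,\pi)$ and the earlier rounds.
\item[(b)] Up to time $t_n+1$, the total variation distance between $\Q_0$ and $\Q_\delta$ is at most
\begin{equation}
\label{eqn:tv}
\textstyle C\delta\big(h^{-1}\sum_{i\leq n}4^{-\kappa_i}\big)^{1/2}.
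\end{equation}
\item[(c)] Under $\Q_0$, a.s., $\diam\F_n\geq\delta$ for every $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The matrix.} Let the digits $G_{l,m}$, $m\geq1$, be i.i.d.\ with density $g(t)=\cos^2(\frac\pi2t)$ on $[-1,1]$. Put $\eta=h/r_0$ and
\[
\varphi_l=\eta\sum_{m\geq1}2^{-m}G_{l,m},\quad\theta=(\varphi,s),\quad A=e_1\theta^\top.
\]
Then $\|A\|^2\leq D/r_0^2+1/4\leq1$.

\emph{The rule.} The rule depends on $(s,G)$. We describe it together with a \emph{transcript}, which contains the trajectory and some further published variables. The transcript determines numbers $a_l,b_l$ and integers $m_l$, all initially zero, by formulas that do not involve $s$. They satisfy
\begin{equation}
\label{eqn:inv}
\textstyle\varphi_l=a_l-b_ls+\eta\sum_{m>m_l}2^{-m}G_{l,m}.
\end{equation}
The digits in this sum are called unused.

In round $i$, run the maneuver $(j,r_i,b_j)$ with $r_i=r_02^{\kappa_i+m_j}$. Define $\zeta_i$ by (\ref{eqn:zeta}), and let
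\[
\varepsilon_i=2^{m_j+1}\zeta_i/(\eta X_i^j).
\]
As long as all $|b_l|\leq1$, (\ref{eqn:steer}) gives
\begin{equation}
\label{eqn:eps}
|\zeta_i|\leq\Lambda,\quad|\varepsilon_i|\leq2\Lambda/(h2^{\kappa_i}),\quad|\varepsilon_i\delta|\leq1.
\end{equation}
Let $\widetilde G$ be the array of unused digits, with $\varepsilon_is$ added to the \emph{leading entry} $(j,m_j+1)$. For any array $\Gamma$ with the same indices, set
\[
\textstyle z(\Gamma)=\sum_lX_i^l\big(a_l+\eta\sum_{m>m_l}2^{-m}\Gamma_{l,m}\big).
\]
By (\ref{eqn:inv}) and the choice of $\varepsilon_i$,
\begin{equation}
\label{eqn:absorb}
\theta^\top X_i=z(G)+s\zeta_i=z(\widetilde G).
\end{equation}

For $k\geq0$, let $I_k$ index the first $\kappa_i+k$ unused digits of coordinate $j$ and the first $k$ unused digits of each other coordinate. Let $J_k$ be the range of $z(\Gamma)$ over arrays with entries in $[-3,3]$ that agree with $\widetilde G$ on $I_k$. These are decreasing compact intervals containing $z(\widetilde G)$, and Lemma \ref{lem:steer} gives
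\[
\textstyle|J_k|\leq6\eta2^{-k}\big(2^{-m_j-\kappa_i}|X_i^j|+\sum_{l\neq j}|X_i^l|\big)\leq Ch2^{-k}.
\]
Define $f_k(y)=\inf_{u\in J_k}f(y-ue_1)$ and $f_{-1}=0$. By Lemma \ref{lem:noise}(b),
\begin{equation}
\label{eqn:fk}
\textstyle\int f_k\geq1-Ch2^{-k}.
\end{equation}
Hence $f_k$ increases almost everywhere to $f(\cdot-AX_i)$, the conditional density of $Y_i$.

After seeing $Y_i$, the rule uses its seed to draw $N_i$, giving the value $k$ the probability $(f_k-f_{k-1})(Y_i)/f(Y_i-AX_i)$. It takes $N_i=0$ on the null event where this is not a distribution. Given $s$, $G$ and the past up to $X_i$, the pair $(N_i,Y_i)$ then has density
\begin{equation}
\label{eqn:joint}
(k,y)\mapsto f_k(y)-f_{k-1}(y).
\end{equation}
Publish $N_i$ and the entries of $\widetilde G$ on $I_{N_i}$. For each published entry $(l,m)$, add $\eta2^{-m}\widetilde G_{l,m}$ to $a_l$ and add one to $m_l$. If $I_{N_i}$ is nonempty, it contains the leading entry, and we also add $\zeta_i/X_i^j$ to $b_j$.

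These updates preserve (\ref{eqn:inv}). Each change of $b_j$ has size at most $\Lambda2^{-m_j}/r_0$ and is accompanied by an increase of $m_j$. So $|b_j|\leq2\Lambda/r_0\leq1$ at all times, and the rule is well defined.

\emph{Proof of (a).} The tail bound is (\ref{eqn:fk}). Before round $i$, the number $m_j$ equals $\sum_{k<i}N_k+\kappa_{i-D}+\kappa_{i-2D}+\cdots$. Since the $\kappa_k$ are nondecreasing, (\ref{eqn:growth}) follows.

\emph{Proof of (b).} Given $s$ and the transcript, the unused digits are i.i.d.\ with density $g$. This holds by induction: the law of a maneuver depends only on the transcript, and the density (\ref{eqn:joint}) at $(k,y)$ does not involve digits outside $I_k$.

Fix the transcript up to $X_i$, and consider the message made of $N_i$, $Y_i$ and the newly published entries. The leading entry of $\widetilde G$ has density $g(\cdot-\varepsilon_is)$. Given that entry, the law of the message does not depend on $s$. The message contains the leading entry except when $\kappa_i=N_i=0$, and in that case its density $f_0$ depends neither on that entry nor on $s$. Let $p_i=1$ if $\kappa_i\geq1$, and $p_i=1-\int f_0$ otherwise. Our assumption on $h$ and (\ref{eqn:fk}) give $p_i\leq Ch$. The two message densities $q_0,q_\delta$ therefore satisfy
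\begin{align*}
\textstyle\int(\sqrt{q_0}-\sqrt{q_\delta})^2&=\textstyle p_i\int\big(\sqrt{g(t)}-\sqrt{g(t-\varepsilon_i\delta)}\big)^2dt\\
&\leq Ch(\varepsilon_i\delta)^2\leq C\delta^2h^{-1}4^{-\kappa_i},
\end{align*}
where we used (\ref{eqn:eps}) and the fact that $\sqrt g$ is Lipschitz with compact support.

The maneuvers have the same conditional law for both values of $s$. Integrating out the rounds from last to first, the Hellinger affinity $\mathcal A$ of the two transcripts of $n$ rounds satisfies $1-\mathcal A\leq C\delta^2h^{-1}\sum_{i\leq n}4^{-\kappa_i}$. Total variation is at most $\sqrt{2(1-\mathcal A)}$ \cite[Sect.~2.4]{tsybakov}, and the trajectory is part of the transcript. This proves (\ref{eqn:tv}).

\emph{Proof of (c).} Let $s=0$, so that $\widetilde G=G$ in each round. Form $G'$ from $G$ by subtracting $\varepsilon_i\delta$ from the leading entry of each round $i\leq n$ that published this entry. No entry is published twice, so $|G'_{l,m}|\leq2$. Define $\theta'$ and $A'$ from $(\delta,G')$ as $\theta$ and $A$ were defined from $(s,G)$. Then $\|A'\|\leq2$ and $\|A'-A\|\geq\delta$.

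In each round $i\leq n$, the array $\widetilde G'$ obtained by adding $\varepsilon_i\delta$ to the leading entry of $G'$ has entries in $[-3,3]$ and agrees with $G$ on $I_{N_i}$. By induction, (\ref{eqn:inv}) holds for $(\delta,G')$ with the same $a_l,b_l,m_l$. So (\ref{eqn:absorb}) gives $\theta'^\top X_i=z(\widetilde G')\in J_{N_i}$. Since $f_{N_i}(Y_i)>0$ a.s., we get $f(Y_i-A'X_i)>0$. Thus $A'\in\F_n$.
\end{proof}

\subsection{Sharpness of the Rate and the Threshold}

We finish with Le Cam's two-point method \cite{tsybakov}. If (\ref{eqn:tv}) is at most $0.1$, then every estimator satisfies
\begin{equation}
\label{eqn:lecam}
\textstyle\sum_{s\in\{0,\delta\}}\Q_s\big(|(\widehat A_n)_{1d}-s|\geq\delta/2\big)\geq0.9.
\end{equation}

\begin{theorem}
\label{thm:lower}
Let the known modes include (\ref{eqn:modes}). There is a constant $R_0$ such that, for all $n\geq1$ and $R\geq R_0$,
\begin{equation}
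\mathcal E(n,R)\geq c\,\Phi(n,R).
\end{equation}
Also, for some $(n,R)$-admissible pair, $\diam\F_n\geq c(1\wedge(\log R)/n)$ with probability at least $0.9$. Both bounds are realized by pairs that keep the whole trajectory in $R\B$ and have mean time at most $C\log R$ between visits.
\end{theorem}

\begin{proof}
Use Proposition \ref{prop:mask} with all $\kappa_i$ equal to $\kappa$. By part (a) and Markov's inequality, there is a constant $C_1\geq1$ such that $\sum_{i\leq n}N_i\leq C_1hn$ with probability at least $0.9$. Suppose that
\begin{equation}
\label{eqn:budget}
2\Lambda r_0\,2^{\kappa(1+n/D)+C_1hn}\leq R.
\end{equation}
Then $2\Lambda r_i\leq R$ for all $i\leq n$ with probability at least $0.9$.

Truncate the rule as follows. If it is about to use a radius with $2\Lambda r_i>R$, it instead alternates between the unknown mode and the zero matrix forever. As $\|A\|\leq1$ and $R\geq2\ow$, every state now lies in $R\B$. The truncated pairs are admissible, and Lemma \ref{lem:steer} bounds the mean time between visits. Truncation changes each law up to time $t_n+1$ by at most $0.1$ in total variation.

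Suppose also that $hn\geq1$ and $2^\kappa\leq\sqrt n$. For a small constant $c_2$, the choice
\[
\delta=c_22^\kappa\sqrt{h/n}
\]
is allowed in Proposition \ref{prop:mask} and makes (\ref{eqn:tv}) at most $0.1$. After truncation, the sum in (\ref{eqn:lecam}) is at least $0.7$. So for each estimator, some admissible pair gives error at least $\delta/2$ with probability at least $0.35$. Hence $\mathcal E(n,R)\geq\delta/2$.

It remains to choose $h$ and $\kappa$. Let $R_0=\max\{(2\Lambda r_0)^2,4^{C_1}\}$. Fix $C_2$ with $C_2^{n/D}\geq2\Lambda r_0\sqrt n\,2^{C_1n}$ for all $n\geq1$.

If $R^{D/n}\geq C_2$, take $h=1$ and let $\kappa\geq0$ be the largest integer with $2^\kappa\leq\sqrt n\wedge(R^{D/n}/C_2)$. Then (\ref{eqn:budget}) holds, and $\delta\geq c(1\wedge R^{D/n}/\sqrt n)\geq c\Phi(n,R)$.

If $R^{D/n}<C_2$, take
\begin{equation}
\label{eqn:h}
\kappa=0,\qquad h=1\wedge\frac{\log_2R}{2C_1n}.
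\end{equation}
For every $R\geq R_0$, this choice satisfies (\ref{eqn:budget}) and $hn\geq1$. In the present case $(\log R)/n$ is bounded, so $h\geq c(R^{2D/n}-1)$ and again $\delta\geq c\Phi(n,R)$.

For the diameter, use (\ref{eqn:h}) with $\delta=h/(2\Lambda)$ and $s=0$. Proposition \ref{prop:mask}(c) applies on the event that truncation does not occur in the first $n$ rounds.
\end{proof}

The same construction shows that the exponent in Corollary \ref{cor:upper} cannot be raised.

\begin{corollary}
\label{cor:lower}
Let the known modes include (\ref{eqn:modes}), and let $\gamma>1/(2D)$. For every sequence of estimators there is a pair $(A,\pi)$ with $\|A\|\leq1$, infinitely many visits and $|X_n|=O((n!)^\gamma)$ a.s., for which $\widehat A_n$ does not converge to $A$ in probability.
\end{corollary}

\begin{proof}
Choose $a\in(1/2,\gamma D)$, and use Proposition \ref{prop:mask} with $h=1$ and $\kappa_i=\lceil a\log_2i\rceil$. The $N_i$ have bounded conditional second moments, so $\sum_{i\leq n}N_i=O(n)$ a.s.\ by the martingale strong law. Then (\ref{eqn:growth}) gives $\log_2r_n\leq(a/D)\log_2n!+O(n)$, which implies the growth bound.

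Since $\sum4^{-\kappa_i}<\infty$, a fixed $\delta>0$ makes (\ref{eqn:tv}) at most $0.1$ for all $n$. If the estimators were consistent for all the pairs so constructed, dominated convergence would contradict (\ref{eqn:lecam}).
\end{proof}

\section{Conclusion}
\label{sec6}

For one unknown mode, worst-case known modes and an unknown delayed feedback rule, we found the minimax error (\ref{eqn:rate}) and the consistency threshold $(n!)^{1/(2d-2)}$. The lower bounds remain valid when all modes are unknown, but our estimator needs the mode that precedes each visit, so sharpness in that case is open. When the rule is known, our results place the critical exponent between $1/(2d-2)$ and $1/(d-1)$, and we have not determined its value.

\end{document}
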